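\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wspc}{\mathcal{D}}
\newcommand{\verts}{\mathcal{V}}
\newcommand{\conf}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cent}{{\tt c}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Asynchronous Timer-Based Coverage Control\\ with Lloyd-Type Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers mobile sensors that cover a compact convex workspace with a continuous positive density and observe one another only at the events of unsynchronized timers. A hybrid controller is developed in which each event adds a saturated Lloyd step to the velocity of one agent, and all velocities fade at a common exponential rate. Measurements are exact and undelayed, and the agents start at rest at distinct points. For arbitrary timers, the agents stay in the workspace, remain separated, and obey a dissipation inequality with absolute constants. If the saturation levels are square integrable and the times between events have any finite bound, the configuration converges to the set of centroidal Voronoi configurations.

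The two basic rate guarantees of the synchronous Lloyd algorithm are shown to have asynchronous counterparts. First, for timers in $[T_1,T_2]$ and suitable gains, $\lceil1+\LL_0/\nu^2\rceil$ measurements per agent give an average measured error (mass-weighted, squared, and truncated) of at most $5\nu^2T_2/T_1$, where $\LL_0$ is the initial cost. The number of agents, dimension, density, and initial spacing do not otherwise enter. With Poisson timers and a logarithmic factor more measurements, a bound of order $\nu^2$ holds for the expected time average of that error. Second, if the saturation levels also decay subexponentially, a nondegenerate minimizer is approached at an exponential rate that is at least a multiple of the spectral gap of the Lloyd algorithm. The multiple does not depend on the number of agents.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Lloyd's algorithm~\cite{Lloyd} repeatedly replaces the generators of a Voronoi tessellation by the centroids of their cells. Let $\LL$ be the locational cost, $m_p$ the mass of cell $p$, and $e_p$ the vector from generator $p$ to its centroid. The iterates $x^k$ satisfy
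\begin{equation}\label{eq:lloyd}
\sum_{k\ge0}\sum_p m_p(x^k)\Vert e_p(x^k)\Vert^2\le\LL(x^0).
\end{equation}
Hence, the mass-weighted squared error averages at most $\nu^2$ over $\lceil\LL(x^0)/\nu^2\rceil$ rounds. No step size has to be tuned, and neither the number of generators nor the regularity of the density appears. Cort\'es, Mart\'inez, Karatas, and Bullo~\cite{Cortes} turned this algorithm into the standard method for deploying mobile sensors.

\subsection{Background}
The proof of~\eqref{eq:lloyd} requires all agents to act on the same tessellation. Agents that sample on separate timers do not. Each sees its neighbors in mid-motion, so the cells in use may overlap or leave holes.

The usual remedy is to treat the discrepancy as a perturbation and bound it with a Lipschitz constant of the centroid map. That map has no continuous extension to coincident agents. Even near a centroidal Voronoi configuration (CVC) of $N$ agents in a square, its Lipschitz constant can be as large as $N^2/6$ (Section~\ref{sec:comparison}). The resulting guarantees require small steps or fast sampling. We ask whether this loss is inherent in asynchronous operation.

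\subsection{Review of Prior Art}
Two asynchronous schemes appear in~\cite{Cortes}. One is a gradient method with a sufficiently small step, and the other monitors the neighbors of a moving agent. The self-triggered and event-triggered controllers in~\cite{Nowzari,Ajina} use guaranteed Voronoi cells to certify that motion is beneficial. They converge to CVCs, but the geometry dictates when information must arrive. The controller in~\cite{Rodriguez} has a positive minimum inter-event time under a separation assumption and reaches a neighborhood of the CVCs. Other methods exchange regions between pairs of agents~\cite{Gossip} or use a central coordinator~\cite{Zhu}.

The closest work is that of Zegers, Phillips, and Hicks~\cite{Zegers}, whose timer model and use of a saturated centroid error we adopt. Their agents hold the velocity constant between events. The admissible holding time is inversely proportional to $L_p\sqrt N+1$, where $L_p$ is a Lipschitz constant of the centroid of agent $p$. Their theorem gives convergence to a neighborhood of the CVCs for solutions along which every centroid error stays above a threshold. Their simulations suggest much stronger behavior, and they propose exponential stability as future work.

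General results on asynchronous descent, such as~\cite{Tsitsiklis,Ubl,Wu}, also select step sizes from a Lipschitz constant of the gradient. For the synchronous Lloyd iteration, Emelianenko, Ju, and Rand~\cite{EJR} proved that generators do not merge in the limit. We know of no counterpart of~\eqref{eq:lloyd} for moving agents that only sense positions at unsynchronized times.

\subsection{Contributions}
We replace the held velocity with one that fades at a rate shared by all agents. Between events, the ensemble then travels along a straight segment in configuration space. Our storage function is the tangent-line prediction of $\LL$ at the end of that segment. Its growth during flows is limited by an \emph{upper} bound on the curvature of $\LL$, and this bound is universal. Its drop at an event is determined by the measurement just taken. The resulting inequality never compares an outdated centroid with a current one.

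For the model of Sections~\ref{sec:problem} and~\ref{sec:model}, this yields
\begin{enumerate}
\item confinement, separation, and an asynchronous version of~\eqref{eq:lloyd} for arbitrary timers (Lemmas~\ref{lem:safe}--\ref{lem:diss});
\item global convergence to the set of CVCs for square-integrable saturation levels and any finite bound on the times between events (Theorem~\ref{thm:global});
\item a measurement bound of the order given by~\eqref{eq:lloyd} for a truncated error, evaluated at the measurement instants for bounded timers and, up to a logarithm, averaged over time for Poisson timers (Theorem~\ref{thm:finite}); and
\item for subexponentially decaying saturation levels, an exponential rate at nondegenerate minimizers that is at least an $N$-independent multiple of Lloyd's spectral gap (Theorem~\ref{thm:local}).
\end{enumerate}
The same idea gives an $N$-independent measurement bound for the controller of~\cite{Zegers} when its timers are Poisson (Theorem~\ref{thm:hold}).

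Several ingredients have precedents. The controller is an impulsive form of the heavy-ball method~\cite{Polyak}. Linear flows were combined with gradient jumps at Poisson times in~\cite{Even} for smooth convex problems. Lyapunov functions containing the inner product of gradient and velocity are classical~\cite{Haraux}, as is the semiconcavity of $\LL$. Lemma~\ref{lem:safe} is a second-order barrier argument in the spirit of~\cite{Nguyen}.

\section{Preliminaries}
\subsection{Notation}
The Euclidean norm, inner product, and closed unit ball are $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$, and $\mathbb{B}^n$. Piecewise continuous signals are taken to be right-continuous, and a dot denotes the right derivative in time. A superscript $+$ marks the value after a jump.

\subsection{Convexity}
Let $\psi$ be convex on $\RR$ with right derivative $\psi'$. Then
\begin{equation}\label{eq:tangent}
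r\mapsto\psi(r)+(1-r)\psi'(r)\quad\text{is nondecreasing on }[0,1).
\end{equation}
Indeed, for $r<s<1$, one has $\psi(s)\ge\psi(r)+(s-r)\psi'(r)$ and $(1-s)\psi'(s)\ge(1-s)\psi'(r)$.

\section{Problem Formulation}\label{sec:problem}
Let $\wspc\subset\RR^n$ be compact and convex, with nonempty interior and diameter $\Delta$. Let $\varphi\colon\wspc\to(0,\infty)$ be continuous and normalized so that $\int_\wspc\varphi=1$. The agents are indexed by $\verts\triangleq\{1,\dots,N\}$, with $N\ge2$, and obey $\dot x_p=u_p$. The set of configurations $x\in\wspc^N$ with pairwise distinct positions is denoted by $\conf$. Define
\begin{gather*}
V_p(x)\triangleq\{y\in\wspc\colon\Vert y-x_p\Vert\le\Vert y-x_q\Vert\ \text{for all }q\},\qquad
m_p(x)\triangleq\int_{V_p(x)}\varphi(y)\dd y,\\
\cent_p(x)\triangleq\frac1{m_p(x)}\int_{V_p(x)}y\varphi(y)\dd y,\qquad e_p(x)\triangleq\cent_p(x)-x_p,\qquad
\LL(x)\triangleq\int_\wspc\min_p\Vert y-x_p\Vert^2\varphi(y)\dd y.
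\end{gather*}
On $\conf$, the masses are positive and sum to one. Almost every $y$ has a unique nearest agent. Dominated convergence therefore gives continuity of $m_p$ and $e_p$ on $\conf$ and the standard formula $\nabla_{x_p}\LL=-2m_pe_p$. Evaluating the cost of $x+h$ on the cells of $x$ gives
\begin{equation}\label{eq:major}
\LL(x+h)\le\LL(x)+\langle\nabla\LL(x),h\rangle+\sum_pm_p(x)\Vert h_p\Vert^2.
\end{equation}
The choice $h_p=e_p$ proves~\eqref{eq:lloyd}.

We also need the fact that a centroid lies deep in its cell. If $f$ is affine and nonnegative on $V_p$, then
\begin{equation}\label{eq:depth}
f(\cent_p)\ge c_0f(y)\quad\text{for all }y\in V_p,\qquad c_0\triangleq2^{-n-1}\frac{\min\varphi}{\max\varphi}.
\end{equation}
This holds because $f(\cent_p)$ is the $\varphi$-weighted mean of $f$ on $V_p$, and $f\ge f(y)/2$ on the subset $(y+V_p)/2$, which has the fraction $2^{-n}$ of the volume.

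The objective is convergence to the set of CVCs, $\mathcal A\triangleq\{x\in\conf\colon e_p(x)=0\text{ for all }p\}$. Progress in finite time is measured as follows.

\begin{definition}
For $\nu>0$, the \emph{truncated error} of agent $p$ is $E_p\triangleq m_p\min\{\Vert e_p\Vert^2,\nu\Vert e_p\Vert\}$.\hfill$\triangle$
\end{definition}

Since $r\le\nu/4+\min\{r^2,\nu r\}/\nu$ for $r\ge0$, a configuration with $\sum_pE_p\le C\nu^2$ has mean centroid error $\sum_pm_p\Vert e_p\Vert\le(C+1/4)\nu$.

\section{Hybrid System Modeling}\label{sec:model}
Agent $p$ measures its own position and those of its Voronoi neighbors, exactly and without delay, at event times $0<t_1^p<t_2^p<\cdots$. A \emph{schedule} is any collection of such sequences with finitely many events in each bounded interval. It is \emph{$T$-recurrent} if every interval $[t,t+T]$, $t\ge0$, contains an event of every agent. The timers of~\cite{Zegers}, namely
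\begin{equation}\label{eq:timer}
\dot\tau_p=-1\ \text{ for }\tau_p\in[0,T_2],\qquad\tau_p^+\in[T_1,T_2]\ \text{ for }\tau_p=0,\qquad\tau_p(0)\in[T_1,T_2],
\end{equation}
with $0<T_1\le T_2$, generate $T_2$-recurrent schedules. Agent-dependent bounds are covered by taking the smallest $T_1$ and the largest $T_2$. Independent exponential resets with mean $1/\mu$ are called \emph{Poisson timers of rate $\mu$}.

Fix $\lambda>0$ and $\beta\in(0,1]$. Each agent selects a nonincreasing saturation level $\rho_p\colon[0,\infty)\to[0,\infty)$ and uses the gain
\begin{equation*}
\kappa_p\triangleq\max\big\{m_p,\ \min\{1,\rho_p(t)/\Vert e_p\Vert\}\big\}\in[m_p,1],
\end{equation*}
with $\kappa_p\triangleq1$ if $e_p=0$. The controller is $u_p\triangleq\eta_p$, where
\begin{equation}\label{eq:control}
\begin{aligned}
\dot\eta_p&=-\lambda\eta_p,&\dot z_p&=-\tfrac\lambda2z_p&&\text{between events of agent }p,\\
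\eta_p^+&=\eta_p+\tfrac\lambda2\alpha_p\kappa_pe_p,\quad&z_p^+&=z_p+\alpha_p&&\text{at events of agent }p,
\end{aligned}
\end{equation}
and $\alpha_p\triangleq\beta(1-z_p)$ is evaluated just before the jump. The variable $z_p$ remains in $[0,1]$ and limits the response to a burst of events. The closed loop is denoted by $\mathcal H$. Throughout, $x(0)\in\conf$, $\eta(0)=0$, and $z(0)=0$. We write $\LL_0\triangleq\LL(x(0))$ and $\rho\triangleq\max_p\rho_p$. Jumps do not change $x$, so simultaneous events may be processed in any order.

\begin{remark}
The agents share $\lambda$ and $\beta$. They exchange no messages, do not measure velocities, and need not know $T$. They also need no common time origin, since each $\rho_p$ may be run on a private clock. The choice $\rho_p\equiv0$ is allowed and gives a time-invariant controller.\hfill$\triangle$
\end{remark}

Let $w\triangleq\eta/\lambda$. A flow that begins at time $t_0$ from $(x^\circ,w^\circ)$ satisfies
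\begin{equation}\label{eq:line}
x=x^\circ+rw^\circ,\qquad w=(1-r)w^\circ,\qquad r=1-\exp(-\lambda(t-t_0)).
\end{equation}
Thus, $w$ is the displacement that remains if no further event occurs. With a subscript $p,k$ denoting the value used at the $k$th event of agent $p$,
\begin{equation}\label{eq:sums}
w_p(t)=\frac12\sum_{t_k^p\le t}\alpha_{p,k}\kappa_{p,k}e_{p,k}\,\mathrm e^{-\lambda(t-t_k^p)},\qquad
z_p(t)=\sum_{t_k^p\le t}\alpha_{p,k}\,\mathrm e^{-\lambda(t-t_k^p)/2}\le1.
\end{equation}
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:CS}
4\Vert w_p(t)\Vert^2\le\sum_{t_k^p\le t}\alpha_{p,k}\kappa_{p,k}^2\Vert e_{p,k}\Vert^2\,\mathrm e^{-3\lambda(t-t_k^p)/2}.
\end{equation}

\section{Completeness, Separation, and Dissipation}
The first three results of this section hold for every schedule. We begin by showing that the centroids in~\eqref{eq:control} are always defined.

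\begin{lemma}\label{lem:safe}
The solution of $\mathcal H$ exists and satisfies $x(t)\in\conf$ for all $t\ge0$. Moreover, $\dot b\ge-\lambda b/2$ whenever $b=\Vert x_p-x_q\Vert$, or $b=\ell(x_p)$ with $\ell$ affine and nonnegative on $\wspc$.\hfill$\triangle$
\end{lemma}

\begin{proof}
For $b=\Vert x_p-x_q\Vert$ with $p\ne q$, let $\zeta\triangleq(z_p+z_q)/2$. For $b=\ell(x_p)$ with $\ell$ positive on $\wspc$, let $\zeta\triangleq z_p$. In both cases, set $P\triangleq\dot b+\lambda\zeta b/2$. We show by induction over flows and jumps that $b>0$ and $P\ge0$ for all these functions. This is true initially. It implies $x\in\conf$, since $\wspc$ is the intersection of the open half-spaces containing it.

During a flow, $\ddot x=-\lambda\dot x$. Since $b$ is a convex function of $x$, we have $\ddot b\ge-\lambda\dot b$ as long as $b>0$. Using $\dot\zeta=-\lambda\zeta/2$ and $\zeta\in[0,1]$,
\begin{equation*}
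\dot P\ge-\lambda\Big(1-\frac\zeta2\Big)P+\frac{\lambda^2}4\zeta(1-\zeta)b\ge-\lambda\Big(1-\frac\zeta2\Big)P.
\end{equation*}
Hence, $P\ge0$ persists. It gives $\dot b\ge-\lambda b/2$, so $b$ cannot reach zero.

Consider an event of agent $p$. If $b=\ell(x_p)$, then $\langle\nabla\ell,e_p\rangle=\ell(\cent_p)-b\ge-b$. Thus, $\dot b$ drops by at most $\lambda\alpha_pb/2$, while $\zeta$ increases by $\alpha_p$. If $b=\Vert x_p-x_q\Vert$, then $\cent_p\in V_p$ implies $\langle e_p,x_p-x_q\rangle\ge-b^2/2$. Thus, $\dot b$ drops by at most $\lambda\alpha_pb/4$, while $\zeta$ increases by $\alpha_p/2$. In neither case does $P$ decrease. The assertion for nonnegative $\ell$ follows by considering $\ell+\epsilon$ and letting $\epsilon\to0$.
\end{proof}

Lemma~\ref{lem:safe} leaves open that a group of agents merges as $t\to\infty$. This needs a separate argument, because the timers might activate each member only while it is surrounded by the others.

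\begin{lemma}\label{lem:sep}
Every solution of $\mathcal H$ satisfies $\inf_{t\ge0}\min_{p\ne q}\Vert x_p(t)-x_q(t)\Vert>0$.\hfill$\triangle$
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:safe}, there is a set $S\subset\verts$ with $|S|\ge2$ and $\liminf_{t\to\infty}\operatorname{diam}\{x_p(t)\colon p\in S\}=0$. Choose $S$ maximal. Then there is an $R>0$ such that, at all large times at which this diameter is at most $R$, every agent outside $S$ is at distance at least $2R$ from every agent in $S$. Let $\Omega\subset\wspc$ be the nonempty set of points to which all agents of $S$ converge along some sequence of times tending to infinity.

\textbf{Step 1.} We construct an affine function $\ell\ge0$ on $\wspc$ that vanishes somewhere on $\Omega$ and satisfies
\begin{equation}\label{eq:inward}
a\in\Omega,\ \ell(a)=0,\ d\in\mathbb B^n\quad\Longrightarrow\quad a+s(\nabla\ell+d)\in\operatorname{int}\wspc\ \text{ for all small }s>0.
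\end{equation}
If $\Omega\subset\operatorname{int}\wspc$, take $\ell\equiv0$. Otherwise, for $a\in\partial\wspc$, define
\begin{gather*}
\mathcal K_a\triangleq\{s(y-a)\colon s>0,\ y\in\operatorname{int}\wspc\},\qquad
\mathcal N_a\triangleq\{v\colon\langle v,y-a\rangle\ge0\text{ for all }y\in\wspc\},\\
F_a\triangleq\{y\in\wspc\colon\langle v,y-a\rangle=0\text{ for all }v\in\mathcal N_a\}.
\end{gather*}
The open convex cone $\mathcal K_a$ excludes the origin and is the interior of the dual cone of $\mathcal N_a$. It meets the relative interior of $\mathcal N_a$. If it did not, some $h\ne0$ would have nonnegative inner product with all of $\mathcal K_a$ and nonpositive inner product with all of $\mathcal N_a$. The first property gives $h\in\mathcal N_a$, and the second then gives $h=0$.

Choose $a\in\Omega\cap\partial\wspc$ with $\dim F_a$ minimal. Choose $v\in\mathcal K_a$ in the relative interior of $\mathcal N_a$, scaled so that $v+\mathbb B^n\subset\mathcal K_a$, and put $\ell(y)\triangleq\langle v,y-a\rangle$. Let $a'\in\Omega$ satisfy $\ell(a')=0$, so that $a'\in\partial\wspc$. The linear function $\langle\cdot,a'-a\rangle$ is nonnegative on $\mathcal N_a$ and zero at a relative interior point, so it vanishes on $\mathcal N_a$. Hence, $\mathcal N_a\subset\mathcal N_{a'}$ and $F_{a'}\subset F_a$. By minimality, $F_{a'}$ and $F_a$ have the same affine hull. Every element of $\mathcal N_{a'}$ is therefore orthogonal to $a-a'$ and belongs to $\mathcal N_a$. Thus, $\mathcal K_{a'}=\mathcal K_a$, which proves~\eqref{eq:inward}. In this case, $\nabla\ell+d\ne0$ for all $d\in\mathbb B^n$.

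\textbf{Step 2.} Define the convex functions
\begin{equation*}
b_{pq}(x)\triangleq\Vert x_p-x_q\Vert+\ell(x_p)+\ell(x_q),\qquad\Phi(x)\triangleq\max_{p,q\in S}b_{pq}(x),
\end{equation*}
where $p=q$ is allowed. Along the solution, $\Phi>0$ and $\liminf_{t\to\infty}\Phi=0$. For a maximizing pair $(p,q)$, let $g\triangleq\nabla\ell+d$, where $d\triangleq(x_p-x_q)/\Vert x_p-x_q\Vert$ if $p\ne q$ and $d\triangleq0$ if $p=q$. The case $p=q$ cannot occur when $\ell\equiv0$. We claim that there are $\bar t$ and $\epsilon>0$ such that
\begin{equation}\label{eq:outward}
t\ge\bar t,\quad\Phi(x(t))\le\epsilon\quad\Longrightarrow\quad\langle g,e_p\rangle\ge0\ \text{ for every maximizing pair }(p,q).
\end{equation}

Otherwise, the conclusion fails at times $t_i\to\infty$ with $\Phi(x(t_i))\to0$. Pass to a subsequence along which $(p,q)$ is fixed, the agents of $S$ converge to a point $a$, and the corresponding vectors $g_i$ converge to $g_\infty$. Then $a\in\Omega$, $\ell(a)=0$, and $g_\infty\ne0$. By~\eqref{eq:inward}, we can fix $s>0$ with $a+sg_\infty\in\operatorname{int}\wspc$ and $s\Vert g_\infty\Vert<R$.

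At time $t_i$, the vector $g_i$ is a subgradient of $y\mapsto\Vert y-x_q\Vert+\ell(y)$ at $x_p$. For $j\in S$, the inequality $b_{jq}\le b_{pq}$ therefore gives $\langle g_i,x_j-x_p\rangle\le0$. Hence, $y_i\triangleq x_p+sg_i$ is at least as close to $x_p$ as to any other agent of $S$. For large $i$, the point $y_i$ lies in $\wspc$, within distance $R$ of $x_p$, and at distance at least $R$ from every agent outside $S$. Thus, $y_i\in V_p$.

For $y\in V_p$, we have $\langle d,y-x_p\rangle\ge-\Vert x_p-x_q\Vert/2$ and $\langle\nabla\ell,y-x_p\rangle\ge-\ell(x_p)$. The affine function $f(y)\triangleq\langle g_i,y-x_p\rangle+\Phi$ is thus nonnegative on $V_p$. Applying~\eqref{eq:depth} at $y_i$ gives $\langle g_i,e_p\rangle\ge c_0s\Vert g_i\Vert^2-\Phi$, which is positive for large $i$. This contradiction proves~\eqref{eq:outward}.

\textbf{Step 3.} Let $\Psi\triangleq\Phi+\dot\Phi/\lambda$. Here, $\dot\Phi$ is the largest $\dot b_{pq}$ among the maximizing pairs, so Lemma~\ref{lem:safe} gives $\Psi\ge\Phi/2$. By~\eqref{eq:tangent} and~\eqref{eq:line}, $\Psi$ is nondecreasing during flows. By~\eqref{eq:outward}, applied to both $(p,q)$ and $(q,p)$, it does not decrease at jumps with $t\ge\bar t$ and $\Phi\le\epsilon$.

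Reduce $\epsilon$ so that $\epsilon<\Phi(x(\bar t))$. Any later excursion of $\Phi$ below $\epsilon$ starts with $\Phi=\epsilon$ and $\Psi\ge\epsilon/2$. Throughout the excursion, $\dot\Phi\ge\lambda(\epsilon/2-\Phi)$, and so $\Phi\ge\epsilon/2$. This contradicts $\liminf_{t\to\infty}\Phi=0$.
\end{proof}

The next result is the asynchronous counterpart of~\eqref{eq:lloyd}. Define
\begin{equation*}
\Sigma(t)\triangleq\sum_p\sum_{t_k^p\le t}\alpha_{p,k}\kappa_{p,k}m_{p,k}\Vert e_{p,k}\Vert^2,\qquad
W\triangleq\LL(x)+\langle\nabla\LL(x),w\rangle,\qquad M\triangleq\max_p\Vert w_p\Vert^2.
\end{equation*}

\begin{lemma}\label{lem:diss}
Along every solution of $\mathcal H$, the function $W(t)+\Sigma(t)-2\lambda\int_0^tM(s)\dd s$ is nonincreasing, and
\begin{equation}\label{eq:diss}
\Sigma(t)\le\frac32\LL_0+\frac34\Big(\rho(0)^2+\lambda\int_0^t\rho(s)^2\dd s\Big)
\end{equation}
for all $t\ge0$.\hfill$\triangle$
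\end{lemma}

\begin{proof}
Consider the flow~\eqref{eq:line}, and let $M^\circ\triangleq\max_p\Vert w_p^\circ\Vert^2$. The function
\begin{equation*}
\psi(r)\triangleq r^2M^\circ-\LL(x^\circ+rw^\circ)=\int_\wspc\max_p\big(r^2M^\circ-\Vert x_p^\circ+rw_p^\circ-y\Vert^2\big)\varphi(y)\dd y
\end{equation*}
is convex, since each quadratic has a nonnegative leading coefficient. Direct computation gives $\psi(r)+(1-r)\psi'(r)=M^\circ-M-W$. By~\eqref{eq:tangent}, $W+M$ is nonincreasing during flows, where also $\dot M=-2\lambda M$. At an event of agent $p$,
\begin{equation}\label{eq:jump}
W^+-W=\big\langle-2m_pe_p,\tfrac12\alpha_p\kappa_pe_p\big\rangle=-\alpha_p\kappa_pm_p\Vert e_p\Vert^2.
\end{equation}
This proves the first assertion.

Fix $t$ and delete all events after $t$, which does not affect $\Sigma(t)$. For the resulting schedule, $w\to0$. Since $\nabla\LL$ is bounded and $\LL\ge0$, the first assertion gives
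\begin{equation}\label{eq:budget}
\Sigma(t)\le\LL_0+2\lambda\int_0^\infty M(s)\dd s.
\end{equation}
At each event, either $\kappa_p=m_p$ or $\kappa_p\Vert e_p\Vert\le\rho$. Hence, $\kappa_p^2\Vert e_p\Vert^2\le\kappa_pm_p\Vert e_p\Vert^2+\rho^2$. Since $\rho$ is nonincreasing, every event time $t_k^p\le\min\{s,t\}$ satisfies
\begin{equation*}
\rho(t_k^p)^2\mathrm e^{-\lambda(s-t_k^p)}\le H(s)\triangleq\rho(0)^2\mathrm e^{-\lambda s}+\lambda\int_0^{\min\{s,t\}}\mathrm e^{-\lambda(s-r)}\rho(r)^2\dd r.
\end{equation*}
Substituting both bounds into~\eqref{eq:CS} and using $z_p\le1$ yields
\begin{equation}\label{eq:M}
4M(s)\le H(s)+\sum_p\sum_{t_k^p\le\min\{s,t\}}\alpha_{p,k}\kappa_{p,k}m_{p,k}\Vert e_{p,k}\Vert^2\mathrm e^{-3\lambda(s-t_k^p)/2}.
\end{equation}
The term $H$ appears only once because $M$ is a maximum over the agents. Integration gives
\begin{equation*}
2\lambda\int_0^\infty M(s)\dd s\le\frac12\Big(\rho(0)^2+\lambda\int_0^t\rho(s)^2\dd s\Big)+\frac13\Sigma(t).
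\end{equation*}
Together with~\eqref{eq:budget}, this proves~\eqref{eq:diss}.
\end{proof}

Lastly, the variable $z_p$ cannot suppress the response of an agent for long.

\begin{lemma}\label{lem:window}
For a $T$-recurrent schedule, the weights $\alpha_{p,k}$ of the events of agent $p$ in any interval $[t,t+T+2/\lambda]$ sum to at least $\beta/8$.\hfill$\triangle$
\end{lemma}

\begin{proof}
Take an event of agent $p$ at a time $s\in[t+2/\lambda,t+2/\lambda+T]$. If $z_p(s^-)\le1/2$, its weight is at least $\beta/2$. Otherwise, events before $t$ contribute at most $\mathrm e^{-1}$ to $z_p(s^-)$ by~\eqref{eq:sums}. The weights in $[t,s)$ then sum to at least $1/2-\mathrm e^{-1}>1/8$.
\end{proof}

\section{Convergence Analysis}
\subsection{Global Convergence}
\begin{theorem}\label{thm:global}
Let $\lambda>0$ and $\beta\in(0,1]$ be arbitrary, and let each $\rho_p$ be square integrable. If the schedule is $T$-recurrent for some $T<\infty$, then the solution of $\mathcal H$ from any $x(0)\in\conf$ has $x(t)$ in a compact subset of $\conf$ for all $t$. Furthermore, $\eta(t)\to0$, $e_p(x(t))\to0$ for all $p$, and $\LL(x(t))$ converges. In particular, $x(t)$ converges to the set $\mathcal A$.\hfill$\triangle$
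\end{theorem}

\begin{proof}
Lemmas~\ref{lem:safe} and~\ref{lem:sep} provide the compact set. On it, each $m_p$ has a positive lower bound and each $e_p$ is uniformly continuous. By~\eqref{eq:diss}, $\Sigma(\infty)<\infty$. Inequality~\eqref{eq:M} also holds with $t=\infty$, and it shows that $M$ is integrable and tends to zero. Hence, $\eta\to0$.

Fix $p$. By Lemma~\ref{lem:window} and $\kappa_p\ge m_p$, each interval $[t,t+T+2/\lambda]$ contains an event time $s$ of agent $p$ with
\begin{equation*}
m_p(x(s))^2\Vert e_p(x(s))\Vert^2\le\frac8\beta\big(\Sigma(\infty)-\Sigma(t^-)\big).
\end{equation*}
As $t\to\infty$, the right side tends to zero, and so does $x(s)-x(t)$. Thus, $e_p(x(t))\to0$. The monotone function in Lemma~\ref{lem:diss} is bounded below, so $W$ converges. Since $W-\LL(x)\to0$, the cost converges as well.
\end{proof}

\subsection{Number of Measurements}
The next theorem keeps the saturation levels at $\nu$ over a finite horizon. They may decay afterward, as Theorem~\ref{thm:global} requires.

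\begin{theorem}\label{thm:finite}
Let $\nu>0$, and let $K\ge1+\LL_0/\nu^2$ be an integer.
\begin{enumerate}
\item[(a)] Let $\beta=1$, $\lambda=2/T_1$, and $\rho_p=\nu$ on $[0,KT_2]$ for all $p$. For every schedule generated by~\eqref{eq:timer},
\begin{equation*}
\frac1K\sum_{k=1}^K\sum_pE_p(x(t_k^p))\le5\,\frac{T_2}{T_1}\,\nu^2.
\end{equation*}
\item[(b)] Let the timers be Poisson of rate $\mu$, and set $\Lambda\triangleq\max\{1,\ln(N\Delta/\nu)\}$. Let $\beta=1/(4\Lambda)$, $\lambda=4\mu/\Lambda$, $t=K/\lambda$, and $\rho_p=\nu$ on $[0,t]$ for all $p$. Each agent takes $K\Lambda/4$ measurements in $[0,t]$ on average, and
\begin{equation*}
\EE\,\frac1t\int_0^t\sum_pE_p(x(s))\dd s\le73\nu^2.
\end{equation*}
\end{enumerate}
In both cases, the agents remain in $\wspc$ and never collide.\hfill$\triangle$
\end{theorem}

\begin{proof}
The last assertion is Lemma~\ref{lem:safe}. When $\rho_p=\nu$, the definition of $\kappa_p$ gives $\kappa_pm_p\Vert e_p\Vert^2\ge E_p$.

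(a) Events of one agent are at least $T_1$ apart, so $\alpha_{p,k}\ge1-\mathrm e^{-1}>3/5$. The first $K$ events of every agent occur by time $KT_2$. By~\eqref{eq:diss},
\begin{equation*}
\frac35\sum_{k=1}^K\sum_pE_p(x(t_k^p))\le\frac32(\LL_0+\nu^2)+\frac32\nu^2K\frac{T_2}{T_1}\le3\nu^2K\frac{T_2}{T_1}.
\end{equation*}

(b) By~\eqref{eq:diss}, $\Sigma(t)\le\frac94\nu^2K$ on every sample path. The expected sum of a bounded predictable process over the events of a Poisson timer equals $\mu$ times its expected time integral. This is the compensation formula that underlies~\cite{Wolff}. Since $\mu\beta=\lambda/16$, it gives
\begin{equation}\label{eq:pasta}
\EE\int_0^t\sum_p(1-z_p)E_p\dd s\le\frac{16}\lambda\,\EE\Sigma(t)\le36\nu^2t.
\end{equation}
Fix $s$, and let $Y_p\triangleq\sum_{t_k^p\le s}\mathrm e^{-\lambda(s-t_k^p)/2}$, so that $z_p(s)\le\beta Y_p$. The exponential formula for Poisson processes and the inequality $\mathrm e^r-1\le2r$ on $[0,1]$ yield
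\begin{equation*}
\EE\,\mathrm e^{Y_p}=\exp\Big(\mu\int_0^s\big(\exp(\mathrm e^{-\lambda r/2})-1\big)\dd r\Big)\le\mathrm e^{4\mu/\lambda}=\mathrm e^\Lambda.
\end{equation*}
Hence, $\mathbb P(z_p(s)>1/2)\le\mathbb P(Y_p>2\Lambda)\le\mathrm e^{-\Lambda}$. The event that $z_p(s)>1/2$ for some $p$ thus has probability at most $\nu/\Delta$. Since $\sum_pE_p\le\nu\Delta$, this event contributes at most $\nu^2$ to $\EE\sum_pE_p$. On its complement, $\sum_pE_p\le2\sum_p(1-z_p)E_p$. Integrating in $s$ and using~\eqref{eq:pasta} completes the proof.
\end{proof}

\subsection{Asymptotic Rate}
Call $x^*\in\mathcal A$ a \emph{nondegenerate minimizer} if $\LL$ is twice continuously differentiable near $x^*$ and $\nabla^2\LL(x^*)$ is positive definite. Let $m_p^*\triangleq m_p(x^*)$, $G\triangleq\operatorname{diag}(m_p^*I_n)$, and $\Vert h\Vert_*^2\triangleq\langle h,Gh\rangle$. The matrix $A\triangleq\frac12G^{-1}\nabla^2\LL(x^*)$ is self-adjoint for this inner product, and its eigenvalues lie in $(0,1]$ by~\eqref{eq:major}. Let $\sigma$ be the smallest one. The Jacobian of the Lloyd map at $x^*$ is $I-A$, with spectral radius $1-\sigma$. Thus, $\sigma$ is the spectral gap of the synchronous algorithm.

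\begin{theorem}\label{thm:local}
In the setting of Theorem~\ref{thm:global}, suppose also that $\mathrm e^{\epsilon t}\rho_p(t)\to\infty$ for all $\epsilon>0$ and all $p$. If a limit point $x^*$ of $x(t)$ is a nondegenerate minimizer, then
\begin{equation*}
\Vert x(t)-x^*\Vert=O(\mathrm e^{-c\sigma\lambda t}),
\end{equation*}
where $c>0$ depends only on $\beta$ and $\lambda T$. The implied prefactor may depend on the solution.\hfill$\triangle$
\end{theorem}

\begin{proof}
The limit set of $x(t)$ is connected and consists of critical points of $\LL$, among which $x^*$ is isolated. Hence, $x(t)\to x^*$. Let $g\triangleq-\frac12G^{-1}\nabla\LL$, so that $g_p=(m_p/m_p^*)e_p$ and the Jacobian of $g$ at $x^*$ is $-A$. By Taylor's theorem, at all large times,
\begin{equation}\label{eq:near}
\tfrac34m_p^*\le m_p\le\tfrac54m_p^*,\qquad\Vert\dot g\Vert_*\le2\lambda\Vert w\Vert_*,\qquad\LL(x)-\LL(x^*)\le\tfrac2\sigma\Vert g\Vert_*^2.
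\end{equation}
Only such times are considered below. Let $\underline\kappa\in(0,1]$ be a lower bound for all gains $\kappa_{p,k}$ at large times. The constants $C_1,C_2$ below depend only on $\beta$ and $\lambda T$. Define
\begin{equation*}
Q(t)\triangleq\sum_pm_p^*\sum_{t_k^p\le t}\alpha_{p,k}\kappa_{p,k}\Vert e_{p,k}\Vert^2\mathrm e^{-3\lambda(t-t_k^p)/2},\qquad U\triangleq W-\LL(x^*)+\tfrac12Q.
\end{equation*}
By~\eqref{eq:CS}, $\Vert w\Vert_*^2\le Q/4$. During flows, \eqref{eq:major} and~\eqref{eq:near} give
\begin{equation*}
\dot W=\lambda\langle w,\nabla^2\LL(x)w\rangle\le2\lambda\sum_pm_p\Vert w_p\Vert^2\le\tfrac58\lambda Q,
\end{equation*}
so that $\dot U\le-\lambda Q/8$. By~\eqref{eq:jump}, a jump of agent $p$ changes $U$ by $-\alpha_p\kappa_p(m_p-m_p^*/2)\Vert e_p\Vert^2\le0$. Moreover, $Q\to0$ because $\Sigma(\infty)<\infty$. Thus, $U$ decreases to zero.

Let $T'\triangleq T+2/\lambda$, $T''\triangleq T+3/\lambda$, and $J\triangleq[t,t+T']$. Then
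\begin{equation}\label{eq:I}
\mathcal I\triangleq\lambda\int_t^{t+T''}Q(s)\dd s\le8\big(U(t)-U(t+T'')\big).
\end{equation}
A jump of $Q$ in $J$ contributes at least $\frac23(1-\mathrm e^{-3/2})>\frac12$ times its size to $\mathcal I$. By Lemma~\ref{lem:window}, there are therefore event times $s_p\in J$ with
\begin{equation*}
\sum_pm_p^*\Vert e_p(x(s_p))\Vert^2\le\frac{16\,\mathcal I}{\beta\underline\kappa}.
\end{equation*}
For $s\in J$, write $g_p(x(s))=g_p(x(s_p))+\int_{s_p}^s\dot g_p$. The Cauchy--Schwarz inequality and~\eqref{eq:near} give
\begin{equation}\label{eq:g}
\Vert g(x(s))\Vert_*^2\le\frac{50\,\mathcal I}{\beta\underline\kappa}+2T'\int_J\Vert\dot g\Vert_*^2\le\frac{50\,\mathcal I}{\beta\underline\kappa}+2\lambda T'\mathcal I\le\frac{C_1\mathcal I}{\underline\kappa}.
\end{equation}
Since $\lambda T'\ge1$, some $s\in J$ has $Q(s)\le\mathcal I$. Also, $W-\LL(x)=-2\langle g,Gw\rangle\le\Vert g\Vert_*^2+Q/4$. At this $s$, inequalities~\eqref{eq:near}--\eqref{eq:g} yield
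\begin{equation*}
U(t+T'')\le U(s)\le\frac3\sigma\Vert g(x(s))\Vert_*^2+Q(s)\le\frac{C_2}{\sigma\underline\kappa}\big(U(t)-U(t+T'')\big).
\end{equation*}
Hence, $U(t+T'')\le(1+\sigma\underline\kappa/C_2)^{-1}U(t)$. By~\eqref{eq:I} and~\eqref{eq:g}, $\Vert g(x(t))\Vert_*^2\le8C_1U(t)/\underline\kappa$. Since $A$ is invertible and $\sigma\underline\kappa\le1$, it follows that
\begin{equation}\label{eq:rate}
\Vert x(t)-x^*\Vert=O(\mathrm e^{-c\sigma\underline\kappa\lambda t}),
\end{equation}
with $c$ depending only on $\beta$ and $\lambda T$.

First apply~\eqref{eq:rate} with $\underline\kappa=\frac34\min_pm_p^*$. Each $e_p$ then decays exponentially, so eventually $\Vert e_p\Vert\le\rho_p$ and $\kappa_p=1$. A second application, with $\underline\kappa=1$, proves the theorem.
\end{proof}

\begin{remark}
One controller satisfies the hypotheses on gains and saturation levels in Theorems~\ref{thm:global}, \ref{thm:finite}(a), and~\ref{thm:local} at once. Take $\beta=1$, $\lambda=2/T_1$, and $\rho_p(t)=\nu\min\{1,\theta_p/t\}$ with any $\theta_p\ge KT_2$. Near a nondegenerate limit, the distance to $x^*$ after $k$ events of any agent is $O(\mathrm e^{-c'\sigma k})$, where $c'>0$ depends only on $T_2/T_1$.\hfill$\triangle$
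\end{remark}

\section{Comparison with Sample-and-Hold Control}\label{sec:comparison}
The controller of~\cite{Zegers}, with saturation level $\nu$, is
\begin{equation}\label{eq:hold}
u_p=\eta_p,\qquad\dot\eta_p=0\ \text{ between events},\qquad\eta_p^+=\frac{k_1e_p}{\max\{\nu,\Vert e_p\Vert\}}\ \text{ at events}.
\end{equation}

\subsection{An Example}
Let $\wspc$ be the unit square with uniform density, and place $N\ge3$ agents at the points $((p-\frac12)/N,\frac12)$. This is a CVC whose cells are vertical strips. Raise an agent with $1<p<N$ by a small $\epsilon$. At height $\frac12+s$, its cell has width $1/N+2Ns\epsilon+O(\epsilon^2)$. Its centroid therefore rises by $N^2\epsilon/6+O(\epsilon^2)$, and so $L_p\ge N^2/6$.

The hypotheses of~\cite[Theorem 1]{Zegers} require the longest holding time $T_2^p$ of this agent to satisfy $k_1T_2^p/\nu<1/(L_p\sqrt N+1)$. One measurement then moves it less than the fraction $6N^{-5/2}$ of the way to its centroid. Under the tuning of Theorem~\ref{thm:finite}(a), each unsaturated measurement commands more than $3/10$ of that displacement, for every $N$.

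\subsection{Sample-and-Hold Control with Poisson Timers}
Under a Poisson timer, a held velocity survives for a time $s$ with probability $\mathrm e^{-\mu s}$. It therefore fades exponentially in the mean, and the idea of Lemma~\ref{lem:diss} applies. Agents governed by~\eqref{eq:hold} may leave $\wspc$. If a cell has zero mass, we set $E_p\triangleq0$ and let $\eta_p^+$ be any measurable function of $x$ with norm at most $k_1$.

\begin{theorem}\label{thm:hold}
Consider~\eqref{eq:hold} with Poisson timers of rate $\mu$, $k_1=\mu\nu$, $x(0)\in\conf$, and $\eta(0)=0$. If the mean number of measurements per agent satisfies $\mu t\ge1+\LL_0/\nu^2$, then
\begin{equation*}
\EE\,\frac1t\int_0^t\sum_pE_p(x(s))\dd s\le\frac32\nu^2.\tag*{$\triangle$}
\end{equation*}
\end{theorem}

\begin{proof}
On a flow that starts from distinct positions, each pair of agents coincides at most once. The next event time has a continuous distribution. By induction, the positions are almost surely distinct at all events and at all but finitely many times in $[0,t]$. At such configurations, $\nabla_{x_p}\LL=-2m_pe_p$, read as zero when $m_p=0$.

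Let $Z(s)$ be the right derivative of $\LL(x(s))$, so that $Z(0)=0$. During flows, $\LL(x(s))-k_1^2s^2$ is concave, as in Lemma~\ref{lem:diss}. At an event of agent $p$, $Z$ changes by $-2k_1E_p/\nu-\langle\nabla_{x_p}\LL,\eta_p\rangle$. These quantities are bounded on $[0,t]$, so the compensation formula gives
\begin{equation*}
\EE Z(t)\le2k_1^2t-\frac{2\mu k_1}\nu\,\EE\int_0^t\sum_pE_p\dd s-\mu\big(\EE\LL(x(t))-\LL_0\big).
\end{equation*}
Since $2\langle x_p-y,\eta_p\rangle+\mu\Vert x_p-y\Vert^2\ge-k_1^2/\mu$, we have $Z+\mu\LL\ge-k_1^2/\mu$. Substituting $k_1=\mu\nu$ yields
\begin{equation*}
\EE\,\frac1t\int_0^t\sum_pE_p\dd s\le\nu^2+\frac{\LL_0+\nu^2}{2\mu t}\le\frac32\nu^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Discussion}
Theorems~\ref{thm:finite} and~\ref{thm:hold} have the dependence on $\LL_0/\nu^2$ given by~\eqref{eq:lloyd}. They concern the truncated error, which counts large centroid errors linearly. Theorem~\ref{thm:finite}(a) evaluates each agent at its own measurement instants, whereas the two Poisson results evaluate all agents at the same instant. Theorem~\ref{thm:hold} avoids the logarithm in Theorem~\ref{thm:finite}(b), but it does not assert confinement, separation, or exact convergence.

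The separation constant in Lemma~\ref{lem:sep} depends on the solution, so it provides no prescribed clearance for agents of positive size. As with Lloyd's algorithm, the limiting CVCs need not minimize the cost.

\section{Conclusion}
Coverage control on unsynchronized timers requires neither a Lipschitz constant of the centroid map nor steps that shrink with the number of agents. When velocities fade at a common rate, the one-sided curvature bound behind Lloyd's algorithm yields a dissipation inequality for every schedule. Under the stated conditions on the timers and saturation levels, this inequality and the separation of the agents give global convergence, a Lloyd-type bound on the number of measurements, and an exponential rate at nondegenerate minimizers.

The proofs use the common fading rate and the absence of measurement delay in an essential way. It remains open how much rate mismatch, delay, or noise can be tolerated with bounds that are still independent of the number of agents.

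\end{document}
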